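# Profit Guarantees Beyond Constant Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers $d$ products to a buyer with linear utility and private values. She wants to earn a fixed share of the efficient surplus under every distribution of values. For one product with constant cost elasticity $\eta$, Bergemann, Heumann and Morris (2023) showed that the optimal share is $\eta^{-\eta/(\eta-1)}$. We allow any continuous, convex, nondecreasing and superlinear joint cost that vanishes at zero. If the cost elasticity along every ray lies between $\mu>1$ and $\eta$, an explicit tariff earns at least the share
$$\Big(\mu^{\frac{\mu}{\mu-1}}+\eta-\mu+\ln\frac{\eta-1}{\mu-1}\Big)^{-1}.$$
No larger share holds for all such costs and all $d$. For each individual cost, with or without elasticity bounds, we construct an optimal mechanism. It earns the same share from every type, and this share is the best constant in a vector-valued Hardy inequality. We also determine exactly which costs admit a positive share.

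JEL Classification: D42, D47, D82.

## 1 Introduction

### 1.1 Motivation

Many sellers differentiate their products along several dimensions at once. A provider of computing services sets speed, memory and reliability, and supplies all three from shared equipment. She may know her costs well and know little about demand. The theory of Mussa and Rosen (1978) asks her for a prior over values, and with several dimensions the optimal menu is rarely known even when a prior is available.

Bergemann, Heumann and Morris (2023), henceforth BHM, evaluate a menu by its worst-case ratio of profit to efficient surplus. For one product with cost $q^\eta/\eta$, their main theorem shows that a constant mark-up is optimal and earns the share $\eta^{-\eta/(\eta-1)}$ under every distribution. Their argument relies on the cost looking the same at every scale. This paper drops that symmetry and allows any number of products. We maintain linear utility and a continuous, convex, nondecreasing and superlinear cost that vanishes at zero.

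We begin with costs whose elasticity along rays varies within an interval $[\mu,\eta]$, where $\mu>1$. The seller prices a bundle by averaging its cost per unit over larger production runs. With suitable weights she secures the share displayed in the abstract (Theorem 1). This is the best bound that does not depend on the number of products (Theorem 2). When $\mu=\eta$, the tariff and the share are those of BHM. When $\mu=2$, the share is $1/(\eta+2+\ln(\eta-1))$. For $\eta>2$ this strictly improves their single-product bound $1/(\eta+2\sqrt{\eta-1})$, under weaker assumptions.

We then solve the minmax problem for each individual cost (Theorem 3). An optimal mechanism exists that earns exactly the same share from every type, so this feature of the BHM solution does not depend on constant elasticity. Nature can approach the minmax value with distributions supported on curves, whatever the number of products.

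Finally, we estimate the optimal share directly from the cost. A one-parameter family of tariffs always comes within a factor $e$ of it (Theorem 4). The share is positive if and only if doubling a bundle multiplies producer surplus at marginal-cost prices by a bounded factor (Corollary 1). It never exceeds $1/e$ (Proposition 1).

### 1.2 Related Literature

The closest paper is BHM. In later work, Bergemann, Heumann and Morris (2025) study single-product procurement and allow the agent's private payoff to be nonlinear, which we do not. Their optimality results again assume constant elasticity, and for variable elasticity they give lower bounds. Bergemann, Cai, Wu and Zabarnyi (2026) compare cost-based two-part tariffs with a different benchmark, the optimal profit under a known prior.

Related inequalities arise in online allocation with production costs. The idea of pricing at the cost of a larger output appears in Blum, Gupta, Mansour and Sharma (2011). For separable costs, Huang and Kim (2015) characterize the optimal online ratio by a differential inequality. Apart from an additive constant, it is the condition for a profit guarantee with one product, and they show that its minimal solution satisfies it with equality. The contribution of Theorem 3 therefore lies mainly in the case of several products. Chan, Huang and Kang (2015) and Ray, Sadeghi, Ratliff and Fazel (2020) treat nonseparable costs with increasing gradients, using the surrogate cost $c(\lambda q)/\lambda$. The latter obtain the ratio $\eta^{-\eta/(\eta-1)}$ for convex polynomials of degree $\eta\ge2$ with positive coefficients. Our tariffs are mixtures of these surrogates and need no monotonicity of gradients.

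In multidimensional screening, Armstrong (1996) derives cost-based tariffs for special priors. Rochet and Choné (1998) show that the convexity constraint on the buyer's indirect utility is a central obstacle. Robust formulations with fixed supply are studied by Carroll (2017), Che and Zhong (2021), Zhang (2022) and Wang (2025). Worst-case distributions with one-dimensional support already appear in this literature.

Our upper bounds use the observation of Bulow and Roberts (1989) that price is an average of marginal revenues. Hardy inequalities for convex functions of a scalar are studied by Levinson (1964) and Heinig (1999). Converting an inequality into a value function is the Bellman function method described by Nazarov, Treil and Volberg (2001), which Osękowski (2015) applies to Hardy's operator. We show that the relevant value function is convex in the buyer's type, and so defines an incentive compatible mechanism in any dimension.

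## 2 Model

A seller supplies a bundle $q\in\mathbb R^d_+$. A buyer with values $v\in\mathbb R^d_+$ who pays $t$ obtains $v\cdot q-t$. Throughout, the cost $c:\mathbb R^d_+\to\mathbb R_+$ is *admissible*: it is continuous, convex and nondecreasing, $c(0)=0$, and $c(q)/|q|\to\infty$ as $|q|\to\infty$.

The efficient surplus is
$$S(v)\triangleq\max_{q\ge0}\{v\cdot q-c(q)\}.$$
This formula defines a finite, nonnegative, convex and nondecreasing function on all of $\mathbb R^d$. For $w\ge0$ and every $N>0$,
$$S(w)\ge N|w|-c(N,\dots,N),\tag{1}$$
so $S$ is itself admissible on $\mathbb R^d_+$. The extension $q\mapsto c(q^+)$ is finite, convex and nondecreasing on $\mathbb R^d$, and thus has a nonnegative subgradient everywhere. It follows that
$$c(q)=\max_{w\ge0}\{w\cdot q-S(w)\}.\tag{2}$$
By symmetry, every admissible function is the surplus function of an admissible cost.

A mechanism $M=(Q,T)$ is a pair of Borel functions on $\mathbb R^d_+$, with $Q\ge0$, such that for all $v,v'$,
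$$U(v)\triangleq v\cdot Q(v)-T(v)\ \ge\ \max\{0,\ v\cdot Q(v')-T(v')\}.$$
The profit from type $v$ is $\pi(v)\triangleq T(v)-c(Q(v))$. Lotteries are unnecessary, since replacing a lottery by its mean preserves the buyer's payoff and weakly lowers cost. Every correspondence from which we select below has a closed graph and is locally bounded. Its lexicographically smallest element is therefore a Borel selection.

For a distribution $F$ of values, let $\Pi_{F,M}\triangleq\mathbb E[\pi(v)]$ and $S_F\triangleq\mathbb E[S(v)]$. We consider all $F$ with $0<S_F<\infty$. The optimal profit guarantee is
$$\beta^*(c)\triangleq\sup_M\inf_F\frac{\Pi_{F,M}}{S_F},\tag{A}$$
and it is at most
$$\inf_F\sup_M\frac{\Pi_{F,M}}{S_F}.\tag{B}$$
A mechanism *guarantees* $\beta$ if $\pi(v)\ge\beta S(v)$ for every $v$. It then earns at least $\beta S_F$ under every $F$. A tariff $P$ with $P(0)=0$ guarantees $\beta$ if every type $v$ has an optimal bundle, and each such bundle satisfies $P(q)-c(q)\ge\beta S(v)$.

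## 3 A Profit-Guarantee Tariff

### 3.1 Averaging Cost Across Scales

For $t>0$, write $\tilde c(q,t)\triangleq t\,c(q/t)$. This is the cost per bundle when $1/t$ copies of $q$ are produced together. The function $\tilde c$ is jointly convex and homogeneous of degree one, hence subadditive. It is nonincreasing in $t$.

**Lemma 1 (Averaged Cost Tariffs).** *Let $\omega:(0,1]\to(0,\infty)$ be continuous, with*
$$m\triangleq\int_0^1\frac{\omega(s)}s\,ds<\infty,\qquad \Omega(s)\triangleq\frac1m\int_0^s\frac{\omega(r)}r\,dr.$$
*Suppose that $\Omega\ge\delta\omega$ for some $\delta>0$, and that*
$$\int_0^1\tilde c(q,\omega(s))\,ds\le c(q)\quad\text{for all }q.\tag{3}$$
*Then the tariff*
$$P(q)\triangleq\int_0^1\tilde c(q,\Omega(s))\,ds\tag{4}$$
*is finite and guarantees $1/m$.*

**Proof.** By homogeneity and (3), for every $t>0$,
$$\int_0^1\tilde c(q,t\omega(s))\,ds\le t\,c(q/t)<\infty.\tag{5}$$
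Hence $P$ is finite, and it is continuous by dominated convergence. Since $\Omega\le1$, we have $P\ge c$, so every type has an optimal bundle.

Let $q$ be optimal for $v$, and put $\varphi(t)=\tilde c(q,t)$. Fix a bundle $y$ and $0<h\le\delta/2$. Subadditivity gives
$$\tilde c(q+hy,\Omega)\le\varphi(\Omega-h\omega)+h\,\tilde c(y,\omega).$$
The buyer does not gain by moving to $q+hy$. Using (3) for $y$,
$$v\cdot y\le\frac{P(q+hy)-P(q)}h\le\int_0^1\frac{\varphi(\Omega-h\omega)-\varphi(\Omega)}h\,ds+c(y).$$
The integrand is nonnegative, and it is integrable by (5). By convexity it decreases to $-\varphi'_-(\Omega)\,\omega$ as $h\downarrow0$, where $\varphi'_-$ is the left derivative. Since $\omega(s)=ms\,\Omega'(s)$ and $\Omega(1)=1$, Tonelli's theorem yields
$$
\begin{aligned}
v\cdot y-c(y)&\le m\int_0^1 s\,\big[-\varphi'_-(\Omega(s))\big]\,\Omega'(s)\,ds\\
&=m\int_0^1\big[\varphi(\Omega(r))-\varphi(1)\big]dr=m\,[P(q)-c(q)].
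\end{aligned}
$$
Maximizing over $y$ completes the proof. ∎

The proof accounts for deviations in every direction, yet condition (3) only compares costs along a single ray.

### 3.2 Variable Cost Elasticity

Fix $1<\mu\le\eta<\infty$. We say that the cost has *elasticity in* $[\mu,\eta]$ if
$$\lambda^\mu c(q)\le c(\lambda q)\le\lambda^\eta c(q)\quad\text{for all }q\text{ and all }\lambda\ge1.\tag{6}$$
For a differentiable cost, this says that $\mu\,c(q)\le q\cdot\nabla c(q)\le\eta\,c(q)$. Define
$$m(\mu,\eta)\triangleq\mu^{\frac\mu{\mu-1}}+\eta-\mu+\ln\frac{\eta-1}{\mu-1}.$$
Let $s_1=\mu^{-\mu/(\mu-1)}$ and $s_0=s_1(\mu-1)/(\eta-1)$, and set
$$\omega(s)=\begin{cases}(s/s_0)^{1/\eta}&\text{if }0<s\le s_0;\\ 1&\text{if }s_0\le s\le s_1;\\ (s/s_1)^{1/\mu}&\text{if }s\ge s_1.\end{cases}\tag{7}$$

**Theorem 1 (Profit Guarantee with Variable Elasticity).** *Let $d\ge1$, and let $c$ be admissible with elasticity in $[\mu,\eta]$. The tariff (4) with weights (7) guarantees $1/m(\mu,\eta)$.*

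**Proof.** Let $c_0(\lambda)=\max\{\lambda^\mu,\lambda^\eta\}$. By (6), $c(\lambda q)\le c_0(\lambda)c(q)$ for every $\lambda>0$. We have $(\eta-1)s_0=(\mu-1)s_1$ and $\mu s_1\omega(1)=1$. Integrating over the three pieces of (7),
$$\int_0^1\omega\,c_0(1/\omega)\,ds=\eta s_0+(s_1-s_0)+\mu s_1(\omega(1)-1)=1.\tag{8}$$
This proves (3). Next,
$$\int_0^s\frac{\omega(r)}r\,dr=\begin{cases}\eta\,\omega(s)&\text{if }s\le s_0;\\ \eta+\ln(s/s_0)&\text{if }s_0\le s\le s_1;\\ \eta+\ln(s_1/s_0)+\mu(\omega(s)-1)&\text{if }s\ge s_1.\end{cases}$$
This is always at least $\mu\,\omega(s)$, and it equals $m(\mu,\eta)$ at $s=1$. Lemma 1 now applies. ∎

If $\mu=\eta$, then $\Omega(s)=s^{1/\eta}$ and $P=\eta c$. We recover the constant mark-up and the guarantee in Theorem 1 of BHM.

Proposition 1 of BHM concerns one product with convex marginal cost and elasticity at most $\eta$. Its proof also uses $c'(0)=0$, and Section 5.2 shows that some such condition is needed. These assumptions imply (6) with $\mu=2$. For every $\eta>2$, our guarantee is strictly larger than theirs:
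$$\frac1{m(2,\eta)}=\frac1{\eta+2+\ln(\eta-1)}>\frac1{\eta+2\sqrt{\eta-1}},$$
because $1+\ln z<z$ at $z=\sqrt{\eta-1}>1$.

### 3.3 Minimax Distributions

For a bounded measurable function $f:(0,\tau]\to\mathbb R^d_+$, define the running average
$$Hf(s)\triangleq\frac1s\int_0^sf(r)\,dr.$$
When $\tau=1$, let $F_f$ be the distribution of $Hf(s)$ with $s$ uniform on $(0,1]$. With one product and decreasing $f$, the function $Hf$ is the inverse demand and $f$ is the marginal revenue. In general, $F_f$ is carried by a bounded curve.

**Lemma 2 (Profit Along a Curve).** *Fix a mechanism and a function $f$ as above, and write $x=Hf$. The function $Z(s)=s\,U(x(s))$ is Lipschitz, $Z(0+)=0$, and almost everywhere*
$$Z'=f\cdot Q(x)-c(Q(x))-\pi(x)\le S(f)-\pi(x).\tag{9}$$
*In particular, when $\tau=1$,*
$$\Pi_{F_f,M}\le\int_0^1S(f)\,ds,\qquad S_{F_f}=\int_0^1S(Hf)\,ds.\tag{10}$$

**Proof.** Incentive compatibility says that $U(v')\ge U(v)+Q(v)\cdot(v'-v)$. Thus $U$ is nondecreasing, and $0\le Q_i(v)\le U(v+e_i)$ for the $i$th unit vector $e_i$. On bounded sets, $Q$ is therefore bounded and $U$ is Lipschitz.

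The path $x$ is bounded and locally Lipschitz, with $sx'=f-x$ almost everywhere. The function $r\mapsto U(x(r))-Q(x(s))\cdot x(r)$ is minimized at $r=s$, so $(U\circ x)'=Q(x)\cdot x'$ almost everywhere. Hence
$$Z'=U(x)+Q(x)\cdot(f-x)=f\cdot Q(x)-T(x).$$
This is bounded and gives (9). Also $Z(0+)=0$, since $U(x)$ is bounded. Integrating (9) and using $Z(1)\ge0$ gives (10). ∎

**Theorem 2 (Minimax Distribution).** *For all $1<\mu\le\eta$ and $\varepsilon>0$, there are a number of products $d$, an admissible cost with elasticity in $[\mu,\eta]$, and a distribution $F$ with bounded support such that*
$$\sup_M\frac{\Pi_{F,M}}{S_F}<\frac1{m(\mu,\eta)}+\varepsilon.$$

**Proof.** Write $m=m(\mu,\eta)$ and $\theta=(\mu-1)s_1=(\eta-1)s_0$. Let $S_0$ be the surplus function of the single-product cost $c_0$ from the proof of Theorem 1. For all $s>0$ define
$$g(s)=\omega(s)\Big[\frac\theta s+c_0\big(1/\omega(s)\big)\Big].$$
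On the three pieces of (7), $g$ equals $\eta\,\omega^{1-\eta}$, then $1+\theta/s\in[\mu,\eta]$, and then $\mu\,\omega^{1-\mu}$. Thus $g$ is decreasing, and $g(s)$ is a subgradient of $c_0$ at $1/\omega(s)$. This fact and (8) give, respectively,
$$S_0(g(s))=\frac\theta s,\qquad\int_0^1g\,ds=\theta m+1.\tag{11}$$

Fix $\rho\in(0,1)$, and choose $\delta\in(0,1)$ with $\int_\delta^1g\,ds\ge\rho\,\theta m+1$. Index the products by $j=0,\dots,d-1$ and let
$$S(v)=\max_j\frac{S_0(v_j)}{\theta\rho^j}.$$
This function is admissible, so it is the surplus function of the admissible cost $c$ defined by (2).

We check (6). The cost $\lambda^{-\eta}c(\lambda\,\cdot)$ has surplus function $\lambda^{-\eta}S(\lambda^{\eta-1}\,\cdot)$, and likewise for $\mu$. Hence (6) is equivalent to
$$S(\lambda^{\eta-1}v)\ge\lambda^\eta S(v)\quad\text{and}\quad S(\lambda^{\mu-1}v)\le\lambda^\mu S(v)\qquad\text{for all }v\ge0,\ \lambda\ge1.$$
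These inequalities hold for $S_0$, because $c_0$ satisfies (6). They are preserved by positive multiples and by maxima, so they hold for $S$.

Now put $\sigma=\delta\rho^d$ and $f_j(s)=g(\max\{s,\sigma\}/\rho^j)$. By (11), $S(f(s))=1/\max\{s,\sigma\}$, so
$$\int_0^1S(f)\,ds=1+\ln(1/\delta)+d\ln(1/\rho).$$
Each $f_j$ is bounded and nonincreasing. For $s\le\rho^j$, therefore,
$$Hf_j(s)\ge Hf_j(\rho^j)\ge\int_\delta^1g\,dr\ge\rho\,\theta m+1.$$
Since $S_0(y)\ge y-c_0(1)=y-1$, we get $S(Hf(s))\ge\rho m/\rho^j$ on $(\rho^{j+1},\rho^j]$. Summing over these $d$ intervals and using (10),
$$\sup_M\frac{\Pi_{F_f,M}}{S_{F_f}}\le\frac{1+\ln(1/\delta)+d\ln(1/\rho)}{d\,\rho(1-\rho)\,m}.$$
Letting $d\to\infty$ and then $\rho\to1$, the right side tends to $1/m$. ∎

Theorem 2 lets the number of products grow. For fixed $d$ and $\mu<\eta$, we do not claim that Theorem 1 is tight. The remaining gap is small when $\mu=2$. The cost $q^\eta/\eta$ belongs to the class, and the reciprocal of its optimal share exceeds $\eta+\ln\eta$, which exceeds $m(2,\eta)-2$.

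## 4 The Minmax Problem for a General Cost

We now fix an arbitrary admissible cost. Lemma 2 shows that (B) is at most
$$\beta\triangleq\inf_f\frac{\int_0^1S(f(s))\,ds}{\int_0^1S(Hf(s))\,ds},\tag{12}$$
where the infimum is over bounded measurable $f:(0,1]\to\mathbb R^d_+$ with a positive denominator. For one product and constant elasticity, $1/\beta$ is the constant in Hardy's classical inequality.

To attain this bound, we give each type a rent equal to the largest shortfall that nature could create by continuing a curve from that type. A *plan* consists of a horizon $\tau\ge1$ and a bounded measurable $f:(1,\tau]\to\mathbb R^d_+$. Define
$$U^*(v)\triangleq\sup_{(\tau,f)}\int_1^\tau\big[\beta S(x(s))-S(f(s))\big]ds,\qquad x(s)=\frac1s\Big(v+\int_1^sf(r)\,dr\Big).\tag{13}$$

**Theorem 3 (Optimal Profit-Guarantee Mechanism).** *For every $d\ge1$ and every admissible cost, (A) and (B) both equal the number $\beta$ in (12). There is a mechanism with indirect utility $U^*$ such that*
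$$\pi(v)=\beta S(v)\quad\text{for every }v.$$
*Every mechanism that guarantees $\beta$ gives each type $v$ at least $U^*(v)$.*

**Proof.** *Step 1: $U^*$ is finite and convex.* We use (13) for all $v\in\mathbb R^d$. For a fixed plan, $x(s)$ is affine and increasing in $v$, and $S(f(s))$ does not depend on $v$. Thus $U^*$ is a supremum of convex nondecreasing functions. Taking $\tau=1$ gives $U^*\ge0$.

For $v\ge0$, extend a plan by setting $f=v$ on $(0,1]$, so that $x=Hf$. Rescaling (12) gives $\int_0^\tau[\beta S(Hf)-S(f)]\,ds\le0$. Hence $U^*(v)\le(1-\beta)S(v)$. By monotonicity, $U^*$ is finite on all of $\mathbb R^d$.

The subdifferential $\partial U^*$ therefore has nonempty values in $\mathbb R^d_+$, has a closed graph, and is locally bounded. Any Borel selection $Q(v)\in\partial U^*(v)$, with $T(v)=v\cdot Q(v)-U^*(v)$, is a mechanism. Its profit is $\beta S(v)+G(v,Q(v))$, where
$$G(v,q)\triangleq v\cdot q-c(q)-U^*(v)-\beta S(v).$$

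*Step 2: $G(v,q)\ge0$ for all $v\ge0$ and $q\in\partial U^*(v)$.* Fix $w\ge0$ and $h>0$. Using $f=w$ on $(1,1+h]$ moves the path from $v$ to $v_h=(v+hw)/(1+h)$. We can continue from there with any plan, stretched in time by the factor $1+h$. The continuation is worth $1+h$ times the value of that plan at $v_h$. Hence
$$U^*(v)\ge\int_1^{1+h}\big[\beta S(x(s))-S(w)\big]ds+(1+h)U^*(v_h).$$
The subgradient inequality gives $(1+h)U^*(v_h)\ge(1+h)U^*(v)+h\,q\cdot(w-v)$. Substituting, dividing by $h$ and letting $h\to0$,
$$0\ge\beta S(v)-S(w)+U^*(v)+q\cdot(w-v).$$
Maximizing over $w$ and using (2) gives $G(v,q)\ge0$.

*Step 3: for every $v\ge0$, some $q\in\partial U^*(v)$ has $G(v,q)=0$.* If $U^*(v)=0$, then $0\in\partial U^*(v)$ and $G(v,0)\le0$, so Step 2 gives equality.

Suppose that $U^*(v)>0$ and that the claim fails at $v$. By continuity of $G$ and the properties of $\partial U^*$, there are $r,\varepsilon>0$ such that
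$$U^*(y)\ge\varepsilon\quad\text{and}\quad G(y,q)\ge\varepsilon$$
for all $y$ in $B=\{y\ge0:|y-v|\le r\}$ and all $q\in\partial U^*(y)$. Fix a selection $Q$ and any plan. Integrating the equality in (9) over $[1,\tau]$ gives
$$\int_1^\tau\big[\beta S(x)-S(f)\big]ds=U^*(v)-\tau U^*(x(\tau))-\int_1^\tau L\,ds,\tag{14}$$
where
$$L=G(x,Q(x))+\big[S(f)+c(Q(x))-f\cdot Q(x)\big].$$
Both terms of $L$ are nonnegative. While $x\in B$, we have $L\ge\varepsilon$. Since $Q$ is bounded on $B$, (1) also gives $L\ge|f|-C$ there, for a constant $C$. Together these imply that, for some $\delta>0$ independent of the plan,
$$L\ge\delta|f-x|\ge\delta|x'|\quad\text{while }x\in B.$$
If the path leaves $B$, then $\int_1^\tau L\,ds\ge\delta r$. If it does not, then $\tau U^*(x(\tau))\ge\varepsilon$. By (14), every plan is worth at most $U^*(v)-\min\{\varepsilon,\delta r\}$. This contradicts (13).

*Step 4: conclusion.* Select $Q(v)\in\partial U^*(v)$ with $G(v,Q(v))=0$. The resulting mechanism has $\pi=\beta S$. Hence $\beta\le\text{(A)}\le\text{(B)}\le\beta$.

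If another mechanism guarantees $\beta$, then (9) gives $Z'\le S(f)-\beta S(x)$ along every plan. The value of the plan is thus at most $Z(1)-Z(\tau)\le U(v)$. Taking the supremum gives $U^*(v)\le U(v)$. ∎

The upper bound uses only the local incentive constraints along one curve. The remaining constraints cost the seller nothing in the worst case, because the rents (13) forced by curves are already convex.

## 5 Boundaries of the Profit Guarantee

### 5.1 Pareto Tariffs

Formula (12) is exact, but it requires a search over curves. We now estimate it with one scalar parameter. For $k>0$, let $\Lambda$ have the Pareto distribution $\Pr(\Lambda>\lambda)=\lambda^{-k}$ on $[1,\infty)$, and define
$$P_k(q)\triangleq\mathbb E\Big[\frac{c(\Lambda q)}\Lambda\Big]=\int_0^1\tilde c(q,s^{1/k})\,ds.$$
Let
$$\kappa(c)\triangleq\inf\big\{k>0:\ P_k(q)\le c(eq)/e\ \text{ for all }q\big\},$$
with the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

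**Theorem 4 (Guarantee of Pareto Tariffs).** *For every $d\ge1$ and every admissible cost,*
$$\frac1{e\,\kappa(c)}\le\beta^*(c)\le\frac1{\kappa(c)}.$$
*If $\kappa(c)<\infty$, the tariff $P_{\kappa(c)}$ guarantees the lower bound, and hence at least $\beta^*(c)/e$. Neither constant in the display can be improved.*

**Proof.** Suppose that $P_k(q)\le c(eq)/e$ for all $q$. The weight $\omega(s)=e\,s^{1/k}$ satisfies (3), since the left side of (3) is $e\,P_k(q/e)$. It has $m=ek$ and $\Omega(s)=s^{1/k}$. By Lemma 1, $P_k$ guarantees $1/(ek)$. No guarantee exceeds one, so $\kappa(c)>0$. If $\kappa(c)$ is finite, Fatou's lemma shows that $k=\kappa(c)$ also satisfies the supposition. This proves the lower bound.

For the upper bound, suppose that $\beta=\beta^*(c)>0$. Fix a bounded measurable $f:(0,1]\to\mathbb R^d_+$, and put $Z=s\,U^*(Hf)$ and $Y=s\,S(Hf)$. Apply Lemma 2 to the mechanism of Theorem 3 and to the mechanism that sells at cost. Together with $0\le U^*\le S$, this gives
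$$Z'\le S(f)-\beta Y/s,\qquad Y'\le S(f),\qquad0\le Z\le Y.$$
Let $\ell(s)=1+\beta\ln s$. Define the continuous function
$$\Phi=\begin{cases}e^\ell Z&\text{where }\ell\le0;\\ Z+\ell\,Y&\text{where }\ell\ge0.\end{cases}$$
In the first region, $\Phi'=e^\ell(Z'+\beta Z/s)\le e^\ell S(f)$. In the second, $\Phi'\le(1+\ell)S(f)\le e^\ell S(f)$. Since $\Phi(0+)=0$ and $\Phi(1)\ge Y(1)$,
$$S\Big(\int_0^1f\,ds\Big)\le e\int_0^1s^\beta S(f)\,ds.\tag{15}$$
Fix $q$ and $\delta\in(0,1)$. Let $f(s)=0$ for $s<\delta$. For $s\ge\delta$, let $f(s)$ attain the maximum in (2) at the bundle $s^{-\beta}q$. Writing $v=\int_0^1f\,ds$, we obtain from (15) and (2) that
$$\int_\delta^1\tilde c(q,s^\beta)\,ds=q\cdot v-\int_0^1s^\beta S(f)\,ds\le q\cdot v-\frac{S(v)}e\le\frac{c(eq)}e.$$
Letting $\delta\to0$ shows that $\kappa(c)\le1/\beta$.

Finally, take $c(q)=q^\eta/\eta$, for which $\beta^*=\eta^{-\eta/(\eta-1)}$ by Theorems 1 and 2 of BHM. Here $P_k=\frac k{k+1-\eta}\,c$ for $k>\eta-1$, and $P_k(q)=\infty$ for smaller $k$ and $q>0$. Thus $\kappa=(\eta-1)/(1-e^{1-\eta})$. The product $\kappa\beta^*$ tends to $1/e$ as $\eta\to1$ and to $1$ as $\eta\to\infty$. ∎

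### 5.2 Existence of a Positive Guarantee

Let $R(q)$ be the right derivative of $\lambda\mapsto c(\lambda q)/\lambda$ at $\lambda=1$. For a differentiable cost,
$$R(q)=q\cdot\nabla c(q)-c(q),$$
which is the producer surplus from selling $q$ at marginal-cost prices. By convexity, $R(\lambda q)$ is nonnegative and nondecreasing in $\lambda$.

**Corollary 1 (Positive Guarantee).** *An admissible cost has $\beta^*(c)>0$ if and only if there is a finite $K\ge1$ such that $R(2q)\le K R(q)$ for all $q$. In that case,*
$$\beta^*(c)\ge\frac1{e\,(2+\log_2K)}.$$

**Proof.** The right derivative of $c(\lambda q)/\lambda$ is $R(\lambda q)/\lambda^2$. Hence $P_k(q)\le c(eq)/e$ is equivalent to
$$\int_e^\infty\lambda^{-k-2}R(\lambda q)\,d\lambda\le\int_1^e(1-\lambda^{-k})\lambda^{-2}R(\lambda q)\,d\lambda.\tag{16}$$
If $\beta^*(c)>0$, Theorem 4 gives a finite $k$ for which (16) holds for all $q$. The left side is at least $R(2eq)(2e)^{-k-1}/(k+1)$, and the right side is at most $R(eq)$. We may therefore take $K=(k+1)(2e)^{k+1}$.

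Conversely, let $k=2+\log_2K$. Repeated doubling gives $R(\lambda q)\le\lambda^{k-2}R(2q)$ for $\lambda\ge2$. The left side of (16) is thus at most $R(2q)/(3e^3)$. Restricting the right side to $[2,e]$ shows that it is at least $\frac34(\frac12-\frac1e)R(2q)$. The second constant is larger than the first, so $\kappa(c)\le k$, and Theorem 4 applies. ∎

For example, $c(q)=q+\frac12\max\{q-1,0\}^2$ has convex marginal cost and elasticity at most $2$. But $R(1)=0<R(2)$, so no mechanism guarantees a positive share. An upper bound on elasticity is therefore not sufficient, even with convex marginal cost.

### 5.3 An Upper Bound for All Costs

The share found by BHM rises to $1/e$ as $\eta\to1$. No admissible cost does better.

**Proposition 1 (Maximum Guarantee).** *For every $d\ge1$ and every admissible cost, $\beta^*(c)\le1/e$.*

**Proof.** Fix a bundle $u\ne0$. Choose $N>1$ at which $y\mapsto c(yu)$ is differentiable with slope $p>0$. Let $\gamma(y)$ equal $c(yu)$ for $y\le N$, and extend it affinely with slope $p$. Let $f(s)$ attain the maximum in (2) at the bundle $\min\{1/s,N\}u$. For almost every $s$, with $y=1/s$,
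$$u\cdot f(s)=\gamma'(y),\qquad S(f(s))=y\gamma'(y)-\gamma(y).$$
Hence $\int_0^1S(f)\,ds=\int_1^\infty(\gamma(y)/y)'\,dy\le p$.

Since $u\cdot Hf\le p$, we have $S(Hf(s))\ge z\,u\cdot Hf(s)-\gamma(z)$ for every $z\ge0$. Take $z=e/s$, and write $\Delta=p-\gamma'$, which vanishes beyond $N$. By Fubini's theorem,
$$\int_0^1S(Hf)\,ds\ge\int_0^1\Big[\int_0^{e/s}\Delta(y)\,dy-\frac e{s^2}\int_{1/s}^\infty\frac{\Delta(y)}{y^2}\,dy\Big]ds=e\int_0^\infty\Delta(y)\chi(y)\,dy,$$
where
$$\chi(y)=\min\Big\{\frac1e,\frac1y\Big\}-\frac{\max\{y-1,0\}}{y^2}.$$
The function $\chi$ is integrable, with integral $1$. As $N\to\infty$, superlinearity gives $p\to\infty$, so $\Delta/p\in[0,1]$ tends to $1$ pointwise. By dominated convergence, the ratio in (12) has limit superior at most $1/e$. Theorem 3 gives the result. ∎

## 6 Conclusion

With linear utility and any admissible cost, a seller without a prior has an optimal mechanism that earns a constant share of the efficient surplus from every type. Constant elasticity is what allows BHM to implement this share by a constant mark-up. When the elasticity varies in an interval above one, averaging cost across scales attains the best guarantee that is uniform in the number of products. The best guarantee for such an interval with a fixed number of products remains open.
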